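# Efficient symmetrised M-estimators of shape: a threshold at $k+2$ degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract**

Symmetrised M-estimators of scatter are computed from the pairwise differences of $k$-variate observations, $k\ge2$. We ask whether the weight function can be chosen so that no information on the shape of an elliptical distribution is lost. At the $t$ distribution with $\nu$ degrees of freedom, a bounded weight with this property exists if and only if $\nu\ge k+2$. It is unique up to a factor, and we give it explicitly. For $\nu=k+2$ it is constant and yields Dümbgen's estimator. For $\nu<k+2$, Dümbgen's estimator is the most efficient symmetrised M-estimator with a nonnegative nondecreasing weight, and its efficiency exceeds $3/4$. The threshold extends beyond the $t$ family. At a smooth positive elliptical density with a convex generator and finite information, a nonnegative nondecreasing weight can be efficient only if all moments of order below $k+2$ are finite.

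*Keywords:* Dümbgen's estimator, efficiency, elliptical distribution, influence function, pairwise differences, shape matrix.

## 1 Introduction

Regular M-estimators of scatter generalise maximum likelihood. Given a smooth elliptical density, one reads off its score the weight function of an efficient estimator. Sirkiä, Taskinen and Oja [13] applied M-estimators to the pairwise differences of the data, extending a proposal of Dümbgen [3] for Tyler's estimator [14]. The resulting symmetrised estimators need no location estimate. They also have the independence property, which regular M-estimators usually lack; see Nordhausen and Tyler [11].

Symmetrisation breaks the link with likelihood. The differences are dependent, and the influence function is a convolution of the weighted sign matrix with the underlying density. It is therefore unclear which weight should be used at a given distribution, or whether any weight is efficient.

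Earlier work starts from a chosen weight. Sirkiä et al. [13] derived the influence function and evaluated the efficiencies of two estimators numerically at $t$ distributions. Dang, Sang and Weatherall [2] made similar comparisons for the Gini weight. Dümbgen, Pauly and Schweizer [5] developed the existence and limit theory, and Dümbgen and Nordhausen [4] extended it to incomplete sets of differences. The R-estimators of Hallin, Oja and Paindaveine [8] are efficient for shape at a prescribed density, but they use signs and ranks about a centre. To our knowledge, the optimal choice of a weight for pairwise differences has not been determined at any $t$ distribution.

In this paper we find the best nonnegative nondecreasing weight at every $t$ distribution. The answer changes at $\nu=k+2$. There Dümbgen's estimator is exactly efficient, much as the Hodges–Lehmann estimator is at the logistic distribution. For larger $\nu$, an efficient estimator is obtained by smoothing the signs of the differences with a noise distribution found by Ismail and Kelker [9]. For smaller $\nu$, no bounded weight is efficient, and no nonnegative nondecreasing weight improves on the constant one. A comparison argument then shows that the same number $k+2$ restricts the tails of all smooth elliptical models with a convex generator that admit an efficient nondecreasing weight.

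Section 2 contains the definitions and Section 3 two results on influence functions. The efficiency results are stated in Section 4 and discussed in Section 5. The proofs are collected in the Appendix.

## 2 Definitions and basic properties

Let $k\ge2$. By affine equivariance it is enough to consider a sample $x_1,\dots,x_n$ from a spherical distribution $F$ with density
$$f(x)=\exp\{-\rho(\|x\|)\}=g(\|x\|^2).$$
The function $g$ is the *generator*. Write $R=\|x_1\|$ and $\langle a,b\rangle=E[a(R)b(R)]$. We call $F$ *regular* if $\rho$ is continuously differentiable on $(0,\infty)$ and the score $s(r)=r\rho'(r)$ satisfies $\langle s,s\rangle<\infty$. Integration by parts gives $E[s(R)]=k$.

We standardise the $t_\nu$ distribution, $\nu>0$, to have density $f_\nu(x)\propto(1+\|x\|^2)^{-(k+\nu)/2}$. It is the mixture of $N_k(0,\tau I_k)$ with $\tau\sim1/\chi^2_\nu$, and its score is
$$s(r)=(k+\nu)\beta,\qquad \beta=\frac{r^2}{1+r^2}.$$

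**Definition 1.** A *weight* is a Borel function $w$ on $(0,\infty)$ with $E[w(\|x_1-x_2\|)^2]<\infty$. It is *monotone* if it is nonnegative, nondecreasing and not identically zero. The associated symmetrised M-estimator $\widehat C$ solves
$$\binom n2^{-1}\sum_{i<j}w(r_{ij}(C))\,u_{ij}(C)u_{ij}(C)^T=\kappa I_k,\tag{1}$$
where $r_{ij}(C)$ and $u_{ij}(C)$ are the length and direction of $C^{-1/2}(x_i-x_j)$, and $\kappa=E[w(\|x_1-x_2\|)]/k$. The shape estimator is $\widehat V=k\widehat C/\mathrm{Tr}(\widehat C)$.

The weight $w=1$ gives Dümbgen's estimator. Monotonicity is part of Huber's uniqueness conditions; see (U-2) in [13]. Put
$$Q(z)=\frac{zz^T}{\|z\|^2}-\frac1kI_k,\qquad H_w(z)=w(\|z\|)Q(z).$$
By orthogonal equivariance there is a scalar function $a_w$ such that
$$(H_w*f)(x)=E[H_w(x-x_1)]=a_w(\|x\|)\,Q(x).\tag{2}$$
Theorem 2 of [13] shows that the influence function of the shape functional is a multiple of (2). This remains true if $\kappa$ is replaced by a second weight function, as allowed in [13].

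We use the following result from [5, Sections 4–6]; see also [4, Proposition 1 and Theorem 2]. Suppose that $w$ is a positive constant, or that it is bounded and continuously differentiable with $w(0+)=0$ and $0<rw'(r)\le Kw(r)$ for some $K$. Then $\widehat V$ exists and is unique almost surely for $n>k$, and
$$\sqrt n(\widehat V-I_k)=n^{-1/2}\sum_{i=1}^n\alpha(\|x_i\|)Q(x_i)+o_p(1),\tag{3}$$
where $\alpha$ is a multiple of $a_w$.

At a regular $F$, any affine equivariant shape estimator satisfying (3) has $\langle\alpha,s\rangle=k(k+2)$. Indeed, perturbing the scatter matrix to $I_k+n^{-1/2}A$, with $\mathrm{Tr}(A)=0$, shifts the limit law by $A$. By Le Cam's third lemma the shift also equals $\langle\alpha,s\rangle A/\{k(k+2)\}$. An off-diagonal element of $\widehat V$ has asymptotic variance $\langle\alpha,\alpha\rangle/\{k(k+2)\}$, and the information bound is $k(k+2)/\langle s,s\rangle$; see [8]. The ratio of the bound to the variance is the following quantity.

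**Definition 2.** The *efficiency* of a weight with $a_w\ne0$ at a regular $F$ is
$$e(w,F)=\frac{\langle a_w,s\rangle^2}{\langle a_w,a_w\rangle\langle s,s\rangle}.$$
The weight is *efficient* if $e(w,F)=1$, that is, if $a_w$ is proportional to $s$.

Our upper bounds concern $e(w,F)$. They therefore cover every estimator having the expansion (3), whether or not its weight is smooth. The efficient weights that we construct satisfy the conditions stated before (3).

## 3 Influence functions

The influence function of Dümbgen's estimator is $2(k+2)a_1(\|x\|)Q(x)$. It has a simple form that involves only a bivariate margin. Let $B\sim\mathrm{Beta}(1,k/2)$ and define
$$\omega(\theta)=1-E[e^{-\theta B}]=\theta\int_0^1(1-u)^{k/2}e^{-\theta u}\,du.\tag{4}$$

**Theorem 1.** *If $y=(y_1,\dots,y_k)^T$ has the spherical density $f$, then*
$$a_1(r)=E\Big[\Big(1-\frac{y_1^2+y_2^2}{r^2}\Big)_+^{k/2}\Big].\tag{5}$$
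*At $N_k(0,\tau I_k)$ this equals $\omega(r^2/(2\tau))$. At $t_\nu$ it equals $\beta\phi(\beta)$, where*
$$\phi(\beta)=\frac{\nu}{k+2}\,{}_2F_1\Big(1,\delta;\frac k2+2;\beta\Big),\qquad\delta=\frac{k+2-\nu}{2}.\tag{6}$$
*The function $\phi$ is strictly increasing if $\nu<k+2$, identically one if $\nu=k+2$, and strictly decreasing if $\nu>k+2$.*

The next theorem says that, at a $t$ distribution, every monotone weight shifts influence outwards relative to Dümbgen's estimator.

**Theorem 2.** *At any $t_\nu$ and for any monotone weight $w$, the ratio $a_w/a_1$ is nondecreasing.*

## 4 Efficiencies

Write
$$L_\nu(\lambda)=E\big[e^{-\lambda/(2\chi^2_\nu)}\big]=\frac{2^{1-\nu/2}}{\Gamma(\nu/2)}\lambda^{\nu/4}K_{\nu/2}(\sqrt\lambda).$$
Ismail and Kelker [9] proved that $\lambda^{(a-b)/2}K_a(\sqrt\lambda)/K_b(\sqrt\lambda)$ is completely monotone for $0<a<b$. For $0<\mu<\nu$ there is thus a random variable $\tau_{\mu,\nu}\ge0$ with
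$$E[e^{-\lambda\tau_{\mu,\nu}/2}]=L_\mu(\lambda)/L_\nu(\lambda).$$
This ratio is of order $\lambda^{(\mu-\nu)/4}$ at infinity, so $\tau_{\mu,\nu}>0$ almost surely. The mixture of $N_k(0,\tau_{\mu,\nu}I_k)$ therefore has a density $p_{\mu,\nu}$, and
$$f_\mu=f_\nu*p_{\mu,\nu}.\tag{7}$$

**Theorem 3.** *A bounded efficient weight exists at $t_\nu$ if and only if $\nu\ge k+2$. It is then unique up to a factor and a null set. More precisely:*

*(i) For $\nu=k+2$ the efficient weight is constant.*

*(ii) For $\nu>k+2$ it is*
$$w_\nu(r)=E\Big[\omega\Big(\frac{r^2}{2\tau_{k+2,\nu}}\Big)\Big]=2^{k/2}\Gamma\Big(\frac k2+1\Big)\int_0^\infty\frac{J_{k/2+1}(t)}{t^{k/2}}\,\frac{L_{k+2}(t^2/r^2)}{L_\nu(t^2/r^2)}\,dt.\tag{8}$$
*This function is continuously differentiable, increases from $0$ to $1$, and satisfies $0<rw_\nu'(r)\le2w_\nu(r)$.*

*(iii) For $\nu<k+2$ the supremum of $e(w,t_\nu)$ over bounded real-valued weights equals one, but it is not attained.*

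The weight $w_\nu$ is bounded and increasing, and $w_\nu(r)/r^2$ is decreasing, as Huber's conditions require. Above the threshold, the size of the scatter matrix can also be recovered from the differences without loss.

**Theorem 4.** *Let $\nu>k+2$, and let $\widehat V$ be based on $w_\nu$. There is a bounded, positive, strictly decreasing function $h_\nu$ for which*
$$\binom n2^{-1}\sum_{i<j}h_\nu\big(r_{ij}(\sigma^2\widehat V)\big)=\frac{\nu}{k+\nu}$$
*almost surely has a unique solution $\widehat\sigma>0$ for $n>k$, and $\widehat\sigma^2\widehat V$ attains the information bound for the whole scatter matrix in the $t_\nu$ model.*

This estimator is a symmetrised scatter matrix, so it has the independence property by Corollary 1 of [13]. We next turn to the optimum below the threshold.

**Theorem 5.** *(i) If $0<\nu\le k+2$, then $e(w,t_\nu)\le e(1,t_\nu)$ for every monotone weight $w$. Equality holds only if $w$ is constant.*

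*(ii) For every $\nu>0$,*
$$e(1,t_\nu)\ \ge\ \Big\{1+\frac13\Big(\frac{k+2-\nu}{k+2+\nu}\Big)^2\Big\}^{-1}>\frac34.$$
*For each $k$, $e(1,t_\nu)\to3/4$ as $\nu\to0$.*

Thus the best monotone weight at $t_\nu$ is $w_\nu$ for $\nu>k+2$ and the constant for $\nu\le k+2$. Within the $t$ family, symmetrisation with this weight costs less than a quarter of the information, and that constant is sharp.

In the low-dimensional cases tabulated in [13], symmetrisation improves Tyler's estimator considerably. In high dimensions the order is reversed, whichever monotone weight is used.

**Corollary 1.** *Fix $\nu>0$. For all sufficiently large $k$, Tyler's estimator with known centre is strictly more efficient at $t_\nu$ than every symmetrised M-estimator with a monotone weight.*

Theorem 3 also fixes some entries of those tables. At $t_\nu$ with $\nu>4$, the shape estimator based on the sample covariance matrix has off-diagonal asymptotic variance $(\nu-2)/(\nu-4)$, and the bound is $(k+\nu+2)/(k+\nu)$. The relative efficiency of Dümbgen's estimator is therefore exactly $12/5$ at $(k,\nu)=(3,5)$ and $5/3$ at $(4,6)$, and no regular estimator does better. The August 2006 version of [13] reports $2.49$ and $1.72$, and slightly larger values for the symmetrised Huber estimator. The excess must be numerical error.

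Finally we leave the $t$ family. The generator is convex for every normal scale mixture. More generally it is convex whenever the likelihood weight $\rho'(r)/r$ is nonincreasing.

**Theorem 6.** *Let $F$ be regular.*

*(i) Suppose that the generator is convex and that some monotone weight $w$ is efficient at $F$. Then $s(\infty)=\lim_{r\to\infty}s(r)$ exists and*
$$2k+2\le s(\infty)\le\infty.$$
*In particular $E[R^p]<\infty$ for $0<p<k+2$. If $s(\infty)=2k+2$, then $F$ is $t_{k+2}$ up to scale and $w$ is constant.*

*(ii) Without any convexity assumption, Dümbgen's estimator is efficient at $F$ if and only if $F$ is $t_{k+2}$ up to scale.*

Every limit in $[2k+2,\infty]$ occurs in (i). The finite values are given by Theorem 3, and the infinite value by the normal distribution with $w(r)=r^2$.

## 5 Final remarks

The threshold has a simple explanation. Dümbgen's estimator adds an independent observation to $x$ before taking its sign matrix, and at $t_{k+2}$ this produces exactly the $t$ score. If $\nu>k+2$, the observation supplies too little noise, and the weight can add the remainder through (7). If $\nu<k+2$, it supplies too much, and a bounded weight cannot remove the excess.

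The identity $a_1=\beta$ at $t_{k+2}$ is related to the known conformal identity
$$\int\|x-y\|^p(1+\|y\|^2)^{-k-p/2}\,dy\propto(1+\|x\|^2)^{p/2},$$
studied by Li [10]. One takes the traceless Hessian and differentiates at $p=2$. Our proofs do not use this connection.

Part (iii) of Theorem 3 shows that the restriction to monotone weights in Theorem 5(i) cannot simply be dropped. We do not know whether convexity of the generator is needed in Theorem 6(i). All efficiency statements concern elliptical models, and the optimal weights for independent component models remain to be studied.

## Appendix: Proofs of the results

Below, $\gamma_a$ denotes a Gamma$(a,1)$ variable, and $B'=u_1^2+u_2^2$ for $u$ uniform on the unit sphere of $\mathbb R^k$. Auxiliary random variables are independent unless stated otherwise.

We repeatedly use two facts about a bounded weight. The function $H_w*f$ is continuous, being the convolution of a bounded and an integrable function. If $w(\infty)$ exists, then $a_w(r)\to w(\infty)$ by dominated convergence.

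**Lemma 1.** *(a) If the generator is convex and $w\ge0$, then $a_w\ge0$.*

*(b) At $N_k(0,\tau I_k)$, with $\theta=r^2/(2\tau)$ and $w\ge0$,*
$$a_w(r)=\sum_{j\ge0}p_j(\theta)\,E\Big[w\Big(\sqrt{\tau\chi^2_{k+2+2j}}\Big)\Big],\qquad p_j(\theta)=\frac{e^{-\theta}\theta^{j+1}}{j!\,(j+1+k/2)},$$
*and $\sum_jp_j(\theta)=\omega(\theta)$.*

*(c) If $M$ is bounded and measurable and $M*f_\nu=0$, then $M=0$ almost everywhere.*

**Proof of Lemma 1.** Take the $(1,1)$ element of (2) at $x=re_1$ and use polar coordinates. This gives
$$a_w(r)=\frac{|S^{k-2}|}{k-1}\int_0^\infty w(z)z^{k-1}\int_{-1}^1(kt^2-1)(1-t^2)^{(k-3)/2}g(r^2+z^2-2rzt)\,dt\,dz.$$

(a) The inner integral vanishes if $g$ is replaced by an affine function of $t$. Subtract the chord through the points $t=\pm k^{-1/2}$. By convexity the remainder has the sign of $kt^2-1$, so the inner integral is nonnegative.

(b) We use the familiar Bochner–Hecke shift of dimension. Since
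$$\frac{d^2}{dt^2}(1-t^2)^{(k+1)/2}=(k+1)(kt^2-1)(1-t^2)^{(k-3)/2},$$
we may integrate twice by parts, without boundary terms. For the normal generator, the two derivatives produce the factor $(rz/\tau)^2$. As $|S^{k+2}|=4\pi^2|S^{k-2}|/(k^2-1)$, we obtain
$$a_w(r)=r^2E[w(D)/D^2],$$
where $D$ is the length of an $N_{k+4}(re_1,\tau I_{k+4})$ vector. Now $D^2/\tau$ is a Poisson$(\theta)$ mixture of $\chi^2_{k+4+2j}$ variables, and
$$E[\psi(\chi^2_m)/\chi^2_m]=E[\psi(\chi^2_{m-2})]/(m-2).$$
This gives the series. Its coefficients sum to $\theta e^{-\theta}\int_0^1u^{k/2}e^{\theta u}du=\omega(\theta)$.

(c) The Fourier transform $L_\nu(\|\xi\|^2)$ of $f_\nu$ has no zeros. By Wiener's theorem [12, Chapter 9], the translates of $f_\nu$ span a dense subspace of $L^1$, and $M$ annihilates this subspace. ∎

**Proof of Theorem 1.** At $N_k(0,\tau I_k)$, the left side of (5) equals $\omega(r^2/(2\tau))$ by Lemma 1(b). So does the right side, by (4), because $(y_1^2+y_2^2)/(2\tau)$ is standard exponential.

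For fixed $r$, each side of (5) is the expectation of a bounded Borel function of $\|y\|$ that does not depend on $f$. The two expectations agree for all $\tau$. By uniqueness of Laplace transforms, the two functions agree almost everywhere. This proves (5).

At $t_\nu$ we have $1/(2\tau)\sim\gamma_{\nu/2}$, and hence
$$a_1(r)=\frac\nu2r^2\int_0^1(1-u)^{k/2}(1+r^2u)^{-\nu/2-1}du=\frac\nu2\beta\int_0^1v^{k/2}\{1-\beta(1-v)\}^{-\delta}dv.$$
Here we substituted $v=(1-u)/(1+r^2u)$. The last integral shows the stated monotonicity of $\phi$, and its expansion in powers of $\beta$ gives (6). ∎

Since $P(B\ge t)=(1-t)^{k/2}$ on $[0,1]$, formula (5) can be written as
$$a_1(r)=E[G(rT)],\qquad T=\sqrt{B/B'},\tag{9}$$
where $G$ is the distribution function of $R$. Note that $E[T]<\infty$.

**Proof of Theorem 2.** Put
$$m(\theta,\tau)=\sum_j\frac{p_j(\theta)}{\omega(\theta)}E\Big[w\Big(\sqrt{\tau\chi^2_{k+2+2j}}\Big)\Big].$$
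The expectations are nondecreasing in $\tau$ and in $j$. The probabilities $p_j(\theta)/\omega(\theta)$ have a monotone likelihood ratio in $\theta$. Thus $m$ is nondecreasing in both arguments.

Under $t_\nu$, the variable $\log(2\tau)$ has the log-concave density $\pi(y)\propto\exp(-\nu y/2-e^{-y})$. By (4), $\Omega(y)=\omega(e^y)$ is the distribution function of $\log\gamma_1-\log B$. Both summands have log-concave densities because $k\ge2$, so $\Omega$ is log-concave too. With $l=\log r^2$, Lemma 1(b) gives
$$\frac{a_w(r)}{a_1(r)}=E\big[m\big(e^{l-Y_l},e^{Y_l}/2\big)\big],$$
where $Y_l$ has density proportional to $\pi(y)\Omega(l-y)$.

We now argue as in Efron [6]. Log-concavity of $\Omega$ makes $Y_l$ increasing in $l$ in the likelihood ratio order. Log-concavity of $\pi$ does the same for $l-Y_l$. If $q_l(v)$ is the $v$-quantile of $Y_l$, then $l-q_l(v)$ is the $(1-v)$-quantile of $l-Y_l$. Both are therefore nondecreasing in $l$. Representing $Y_l$ as $q_l(U)$, with $U$ uniform, completes the proof. ∎

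**Proof of Theorem 3.** Theorem 1 gives
$$(Q*f_{k+2})(x)=\frac{\|x\|^2}{1+\|x\|^2}Q(x).$$
For every $\nu$, a bounded weight is therefore efficient at $t_\nu$ if and only if, after multiplication by a constant,
$$H_w*f_\nu=Q*f_{k+2}.\tag{10}$$
Uniqueness follows from Lemma 1(c), and (i) is immediate.

Let $\nu>k+2$, and define $w_\nu$ by the first expression in (8). The normal case of Theorem 1 shows that $H_{w_\nu}=Q*p_{k+2,\nu}$. By (7), equation (10) holds.

The two expressions in (4) show that $\omega$ increases from $0$ to $1$ and that $\omega(\theta)/\theta$ decreases. Thus $0<\theta\omega'(\theta)\le\omega(\theta)\le1$. Since $\tau_{k+2,\nu}>0$, dominated convergence gives the stated properties of $w_\nu$.

For the second expression in (8), let $j(t)=2^{k/2}\Gamma(k/2+1)t^{-k/2}J_{k/2}(t)$. This is the radial characteristic function of the uniform distribution on the unit sphere of $\mathbb R^{k+2}$. The squared length of two coordinates of that distribution has the law of $B$. Hence, for $\xi\sim N_2(0,2\theta I_2)$,
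$$\omega(\theta)=1-E[j(\|\xi\|)]=-\int_0^\infty j'(t)e^{-t^2/(4\theta)}dt.$$
Insert $\theta=r^2/(2\tau_{k+2,\nu})$ and take expectations. Fubini's theorem applies because $j'(t)=-2^{k/2}\Gamma(k/2+1)t^{-k/2}J_{k/2+1}(t)$ is integrable. This proves (ii).

Let $\nu<k+2$, and suppose that a bounded $w$ satisfies (10). Now $f_\nu=f_{k+2}*p_{\nu,k+2}$, so Lemma 1(c) gives
$$H_w*p_{\nu,k+2}=Q\quad\text{almost everywhere}.$$
The left side is continuous on $\mathbb R^k$. The right side is nonconstant and homogeneous of degree zero, so it has no version that is continuous at the origin. This is a contradiction.

It remains to find the supremum in (iii). Suppose that $\langle b,b\rangle<\infty$ and that $\langle a_w,b\rangle=0$ for every bounded $w$. The integrable matrix function $M=(f_\nu H_b)*f_\nu$ has the form $M(z)=m(\|z\|)Q(z)$, and
$$\int\mathrm{Tr}\{H_w(z)M(z)\}\,dz=(1-1/k)\langle a_w,b\rangle=0.$$
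Hence $M=0$, and taking Fourier transforms gives $b=0$. The functions $a_w$ are thus dense in $L^2$ of the law of $R$, and they approximate $s$ arbitrarily well. ∎

**Proof of Theorem 4.** For $t>0$ let $q_t(r)=(2t)^{-1}E[e^{-r^2B'/(2t)}]$. The function $q_t(\|x\|)$ is the average over rotations of $\pi$ times the $N_2(0,tI_2)$ density, evaluated at the first two coordinates of $x$. Convolving it with $N_k(0,t'I_k)$ therefore gives $q_{t+t'}(\|x\|)$.

Take independent $\tau=\tau_{k+2,\nu}$ and $\tau_0=\tau_{k,k+2}$, and define
$$h_\nu(r)=k\,E\int_\tau^{\tau+\tau_0}q_t(r)\,dt.$$
Then $h_\nu(0)=(k/2)E\log(1+\tau_0/\tau)$. This is finite for two reasons. First, $\tau_0$ is stochastically smaller than $1/\chi_k^2$. Second,
$$P(\tau\le t)\le eE[e^{-\tau/t}]=O(t^{(\nu-k-2)/4})\quad\text{as }t\to0.$$
It follows that $h_\nu$ is bounded, decreases strictly to zero, and has $rh_\nu'(r)$ continuous and bounded.

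Adding an independent $1/\chi^2_\nu$ to $\tau$ and to $\tau+\tau_0$ gives the laws of $1/\chi^2_{k+2}$ and $1/\chi^2_k$, respectively. With $r=\|x\|$ and the substitution $v=1/(2t)$, we obtain
$$
\begin{aligned}
E[h_\nu(\|x-x_1\|)]&=k\int_0^\infty q_t(r)\{P(1/\chi^2_{k+2}\le t)-P(1/\chi^2_k\le t)\}\,dt\\
&=\frac k2\int_0^\infty E[e^{-r^2vB'}]\frac{v^{k/2}e^{-v}}{\Gamma(k/2+1)}\frac{dv}{v}
=E[e^{-r^2\gamma_{k/2}B'}]=\frac1{1+r^2}.
\end{aligned}
$$
The last step uses that $\gamma_{k/2}B'$ is standard exponential. In particular $E[h_\nu(\|x_1-x_2\|)]=\nu/(k+\nu)<h_\nu(0)$. The equation for $\widehat\sigma$ therefore has a unique root.

Let $U_n(C)$ be the average of the $h_\nu(r_{ij}(C))$. Its kernel and the derivative of the kernel in $C$ are continuous and uniformly bounded near $I_k$. Hence $U_n$ and its derivative converge to their expectations, uniformly near $I_k$. By rotation invariance, the limiting derivative at $I_k$ in direction $A$ is $b\,\mathrm{Tr}(A)$ for some $b>0$.

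Monotonicity in $\sigma$ gives $\widehat\sigma\to_p1$. A Taylor expansion and Hoeffding's projection then give
$$bk\sqrt n(\widehat\sigma^2-1)=\frac{2}{k+\nu}\,n^{-1/2}\sum_{i=1}^n\{s(\|x_i\|)-k\}+o_p(1).$$
Together with (3) and Theorem 3, this shows that the influence function of $\widehat\sigma^2\widehat V$ is a linear combination of $sQ$ and $(s-k)I_k$. Its entries lie in the span of the scatter scores. The estimator is regular by affine equivariance, so it is efficient. ∎

**Proof of Theorem 5.** (i) Under the probability measure proportional to $a_1^2\,dG$, the function $a_w/a_1$ is nondecreasing by Theorem 2. The function $s/a_1$ is nonincreasing by Theorem 1. Chebyshev's covariance inequality yields
$$0\le\langle a_w,s\rangle\langle a_1,a_1\rangle\le\langle a_w,a_1\rangle\langle a_1,s\rangle.$$
Consequently
$$e(w,t_\nu)\le e(1,t_\nu)\,\frac{\langle a_w,a_1\rangle^2}{\langle a_w,a_w\rangle\langle a_1,a_1\rangle}\le e(1,t_\nu).$$
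Equality forces $a_w$ to be proportional to $a_1$, and hence bounded. By Lemma 1(a), $a_w\ge a_{\min(w,N)}$ for every $N$, and the right side tends to $\min\{w(\infty),N\}$. So $w$ is bounded, and Lemma 1(c) shows that it is constant.

(ii) Put $\epsilon=\nu/(k+2)$. We may assume $\epsilon\ne1$. Under $t_\nu$, the variable $R^2/(1+R^2)$ is Beta$(k/2,\nu/2)$. Let $\widetilde E$ denote expectation for $\beta\sim\mathrm{Beta}(k/2+2,\nu/2)$, with density $p$ and distribution function $P$. Then
$$e(1,t_\nu)=(\widetilde E\phi)^2/\widetilde E\phi^2.$$

The series (6) converges absolutely on $[0,1]$. Gauss's summation formula [7, Chapter II] gives ${}_2F_1(1,\delta;c;1)=(c-1)/(c-1-\delta)$ for $c>1+\delta$. Thus $\phi(0)=\epsilon$ and $\phi(1)=1$, and termwise integration gives
$$\widetilde E\phi=\epsilon\,{}_2F_1\Big(1,\delta;\frac{k+\nu}2+2;1\Big)=\frac{1+\epsilon}2.\tag{11}$$
Hence $\Psi=(\phi-\epsilon)/(1-\epsilon)$ increases from $0$ to $1$, and $\widetilde E\Psi=1/2=\widetilde EP$.

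By Euler's transformation [7, Chapter II],
$$\frac{\Psi'(\beta)}{p(\beta)}=c_0\,\beta^{-k/2-1}\,{}_2F_1\Big(\frac k2+1,\frac\nu2+1;\frac k2+3;\beta\Big),\qquad c_0>0.$$
This is a series of powers of $\beta$ with positive coefficients. It is strictly convex in $\log\beta$ and tends to infinity at zero. So $\Psi'-p$ is first positive and changes sign at most twice.

Since $\Psi-P$ vanishes at both endpoints and has mean zero, there is a point $\beta_0$ such that $\Psi\ge P$ to its left and $\Psi\le P$ to its right. Therefore
$$\widetilde E(\Psi^2-P^2)=\widetilde E\big[(\Psi-P)\{\Psi+P-\Psi(\beta_0)-P(\beta_0)\}\big]\le0.$$
As $P(\beta)$ is uniform, the variance of $\Psi$ is at most $1/12$. The variance of $\phi$ is then at most $(1-\epsilon)^2/12$, and (11) gives the asserted bound.

Equation (11) also gives $\langle a_1,s\rangle=k/2$. Consequently
$$e(1,t_\nu)=\frac{e_T}{4\langle a_1,a_1\rangle},\qquad e_T=\frac{k^2}{\langle s,s\rangle}=\frac{k(k+\nu+2)}{(k+2)(k+\nu)},\tag{12}$$
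where $e_T$ is the efficiency of Tyler's estimator. By (9),
$$\langle a_1,a_1\rangle=P(R_1\le RT_1,\ R_2\le RT_2),$$
with independent copies $R_i$ of $R$ and $T_i$ of $T$. As $\nu\to0$, the variable $\nu\log R$ converges in law to a standard exponential variable, while the law of $T$ is fixed. The probability therefore tends to $1/3$, and $e_T\to1$. ∎

**Proof of Corollary 1.** Write $R^2=\gamma_{k/2}/\gamma$, and let $\gamma,\gamma'$ be independent Gamma$(\nu/2,1)$ variables. By Theorem 1 and (4),
$$a_1(R)=1-E[e^{-R^2\gamma'B}\mid R].$$
As $k\to\infty$, we have $2\gamma_{k/2}/k\to_p1$, and $kB/2$ converges in law to a standard exponential variable. Hence $a_1(R)$ converges in law to $E[\gamma'/(\gamma+\gamma')\mid\gamma]$.

This limit is nonconstant and has mean $1/2$. By boundedness, $\lim_k\langle a_1,a_1\rangle>1/4$. The claim follows from (12) and Theorem 5(i). ∎

To prove Theorem 6 we compare $F$ with rescaled copies of $t_{k+2}$, in the spirit of the sliding method [1]. Put $c_*=2k+2$.

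**Lemma 2.** *Let $F$ be regular.*

*(a) If $0\le s\le c_*a_1$ on $(0,\infty)$, then $F$ is $t_{k+2}$ up to scale.*

*(b) The identity $s=ca_1$ cannot hold with $c>c_*$.*

**Proof of Lemma 2.** We write densities as functions of the radius. Let $f_*$, $G_*$ and $s_*$ belong to $t_{k+2}$. Theorem 1 and (9) give
$$s_*(r)=c_*E[G_*(rT)].$$
The function $f_*$ is decreasing and $r^{c_*}f_*(r)$ is increasing. Thus, for $0<\lambda<1$ and all $r$,
$$G_*(\lambda r)\ge\lambda^kG_*(r),\qquad1-G_*(\lambda r)\le\lambda^{-(k+2)}\{1-G_*(r)\}.\tag{13}$$
For $\lambda>1$ both inequalities are reversed. Also $G_*(r)$ is of exact order $r^k$ at zero, and $1-G_*(r)$ is of exact order $r^{-(k+2)}$ at infinity.

In both parts, $0\le s\le ca_1$ for some finite $c$. Hence $f$ is nonincreasing and $s(0+)=0$. It follows that $f(r)=O(1/r)$ at zero, so $G(r)\le Kr$ for some $K$ and all $r$. By (9), $s(r)=O(r)$. Therefore $0<f(0+)<\infty$, and $G(r)$ is of exact order $r^k$ at zero.

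(a) Since $s\le c_*$, the function $r^{c_*}f(r)$ is nondecreasing. Thus $1-G(r)$ is at least a positive multiple of $r^{-(k+2)}$ for large $r$. Combined with the behaviour at zero, this shows that
$$G(r)\le G_*(\lambda r)\quad\text{for all }r>0\tag{14}$$
when $\lambda$ is large. There is a least such $\lambda$, and it is positive. The hypothesis is scale invariant, so we may rescale $F$ to make the least value equal to one. Then
$$s(r)\le c_*E[G(rT)]\le c_*E[G_*(rT)]=s_*(r).$$
Hence $f/f_*$ is nondecreasing.

Suppose that this ratio is not constant. Both functions are probability densities, so $G<G_*$ on $(0,\infty)$ and
$$\lim_{r\to0}\frac{G(r)}{G_*(r)}<1,\qquad\lim_{r\to\infty}\frac{1-G(r)}{1-G_*(r)}>1.$$
By (13), inequality (14) then holds on fixed neighbourhoods of zero and infinity for all $\lambda<1$ close to one. On the remaining compact interval it holds for such $\lambda$ by continuity. This contradicts minimality, so $f=f_*$.

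(b) Here $s(\infty)=c>c_*$, so $1-G(r)=o(r^{-(k+2)})$. Consequently $G(r)\ge G_*(\lambda r)$ for all $r$ when $\lambda$ is small. There is a largest such $\lambda$, and we rescale it to one. Then
$$s(r)\ge cE[G_*(rT)]>s_*(r),$$
so $f/f_*$ is strictly decreasing. Now $G>G_*$, and the two strict inequalities for the limits above are reversed. The reversed form of (13) and continuity allow $\lambda$ to be increased beyond one. This contradicts maximality. ∎

**Proof of Theorem 6.** (i) By Lemma 1(a), $a_w\ge0$. Since $E[s(R)]=k>0$, we may multiply $w$ by a positive constant so that $s=a_w$ almost everywhere. Let $c=w(\infty)\in(0,\infty]$.

Lemma 1(a) and continuity give $s\ge a_{\min(w,N)}\ge0$ everywhere, for each $N>0$. If $c=\infty$, letting first $r$ and then $N$ tend to infinity shows that $s(\infty)=\infty$.

If $c<\infty$, then $s=a_w$ everywhere and $s(\infty)=c$. Lemma 1(a), applied to $c-w\ge0$, gives $s\le ca_1$. If $c\le c_*$, Lemma 2(a) shows that $F$ is $t_{k+2}$ up to scale. Then $c=c_*$, and $w$ is constant by Theorem 3.

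In all cases $s(\infty)\ge2k+2$. Hence $f(r)=O(r^{-2k-2+\eta})$ at infinity for every $\eta>0$, which gives the moment assertion.

(ii) If Dümbgen's estimator is efficient, then $s=ca_1$ everywhere by continuity, and $c>0$ because $E[s(R)]=k$. Lemma 2(b) excludes $c>c_*$, and Lemma 2(a) then identifies $F$. The converse is Theorem 3(i). ∎
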